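# Beyond One Bandit per Position: Minimax Regret for Learning Diverse Rankings from Clicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who issue the same query often want different documents, so a ranked list should cover many interests at once. The ranked bandit problem asks how quickly such a list can be learned from clicks. With $L$ documents, $K$ positions and $n$ users, the classical algorithm collects a $1-1/e$ fraction of the optimal clicks up to a regret of $O(K\sqrt{Ln\log L})$, and later work reduced this to $\widetilde O(\sqrt{KLn})$. We present *Pooled Ranked Bandits (PRB)*, a polynomial-time algorithm that fills every position from one distribution and gives more credit to clicks further down the list. Its regret is $O(\min\{n,\sqrt{Ln},KL\})$ against adaptively chosen users. For large catalogs we prove a matching lower bound, which determines the minimax regret up to universal constants at every horizon. We also show that $1-(1-1/K)^K$ is a statistical threshold. Every smaller approximation ratio is attainable with regret linear in $L$. Every larger one costs at least order $L^2$ for fixed $K$, even with i.i.d. users and unlimited computation.

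## 1 Introduction

Clicks are the main feedback available to search engines and recommender systems. A user scans a short list, clicks on the first document that meets their need, and leaves if there is none. Because needs differ, the value of a document depends on what appears above it. The individually most popular documents may all serve the same users and leave the others with nothing.

Radlinski, Kleinberg and Joachims (2008) posed the task of learning a diverse list from such feedback. Finding the best list is a maximum coverage problem, which is NP-hard to approximate within any constant better than $1-1/e$ (Feige, 1998). They therefore compete with that fraction of the optimum, using a separate bandit algorithm for each position. Each of these algorithms explores the whole catalog, and the regret grows with the length of the list. Is a longer list really harder to learn? And does the ratio $1-1/e$ mean anything to a learner with unlimited computation?

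We answer both questions by determining the minimax regret. Table 1 previews the main result.

| Source | Regret at ratio $1-1/e$ |
|---|---|
| Radlinski et al. (2008) | $O(K\sqrt{Ln\log L})$ |
| Pasteris et al. (2024) | $\widetilde O(\sqrt{KLn})$ |
| This paper, upper bound | $O(\min\{n,\sqrt{Ln},KL\})$ |
| This paper, lower bound (adaptive users, large $L$) | $\Omega(\min\{n,\sqrt{Ln},KL\})$ |

*Table 1: Guarantees with $L$ documents, $K$ positions and $n$ users.*

### 1.1 Problem formulation

Let $[L]=\{1,\dots,L\}$ be the catalog and let $K\le L$. In round $t\in[n]$, an adversary selects the set $S_t\subseteq[L]$ of documents relevant to the current user. Simultaneously, the learner selects an ordered list $A_t$ of $K$ distinct documents. The user clicks on the first listed document that belongs to $S_t$, if there is one. The learner observes only the position of this click, or its absence, and earns
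$$Y_t:=\mathbf 1\{A_t\cap S_t\neq\varnothing\}.$$

Both sides may randomize, and both may use all earlier lists and clicks. We say that users are *i.i.d.* if the sets $S_t$ are drawn independently from a fixed distribution. That distribution may correlate documents arbitrarily.

**Definition 1.1 ($\alpha$-regret).** For a ratio $\alpha\in(0,1]$, let
$$\mathrm{OPT}:=\max_{|A|=K}\ \mathbb E\sum_{t=1}^n\mathbf 1\{A\cap S_t\ne\varnothing\},\qquad R_\alpha:=\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^nY_t .$$
The minimax regret $\mathbf R_\alpha(n)$ is the infimum over learners of the supremum of $R_\alpha$ over adversaries. Restricting to i.i.d. users gives $\mathbf R^{\rm iid}_\alpha(n)\le \mathbf R_\alpha(n)$.

For a fixed sequence of users, OPT is the number of clicks earned by the best list in hindsight.

**Remark 1.1.** The classical guarantee for the greedy algorithm (Nemhauser, Wolsey and Fisher, 1978) is
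$$\alpha_K:=1-(1-1/K)^K,$$
which exceeds $1-1/e$ by $\Theta(1/K)$. We measure every ratio $\alpha$ by its signed distance $\varepsilon:=\alpha_K-\alpha$ from this value.

### 1.2 Our contributions

First, we reduce the $K$ positions to a single bandit problem. We score a document by its weighted average contribution behind randomly drawn predecessors. Low regret with respect to these scalar scores guarantees the ratio $\alpha_K$, and a single round gives unbiased estimates of all of them. The resulting algorithm has regret at most $8\sqrt{Ln}$ at ratio $\alpha_K$, and at most $16L/\varepsilon$ at ratio $\alpha_K-\varepsilon$. Neither bound involves $K$.

Second, we prove matching lower bounds. The difficulty is that approximate regret can be negative: a learner that finds the optimum earns a surplus that erases its earlier losses. Our adversary hides an optimal list among slightly worse decoys. It withdraws the advantage of a hidden document as soon as the clicks provide constant evidence for it. This costs the optimum little and keeps the learner from finding the list.

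Finally, we show that $\alpha_K$ is the threshold for regret linear in the catalog size, even with i.i.d. users. For fixed even $K$, the worst-case regret jumps from $\Theta(L)$ to $\Theta(L^2)$ across this ratio.

### 1.3 Related work

**Diverse rankings and online submodular maximization.** Streeter and Golovin (2008) analyze the one-bandit-per-position method for general monotone submodular rewards. The closest earlier result is that of Pasteris et al. (2024), who introduced the use of $K$ independent draws from one learned distribution for this type of problem. Their $\widetilde O(\sqrt{KLn})$ bound needs only the indicator $Y_t$, and it is the best previous bound we know for our setting. We keep their sampling scheme and use the position of the click to remove the factor $\sqrt K$.

**Weighted marginal gains.** Our position weights are those of the distorted greedy method (Harshaw et al., 2019). They are a discrete counterpart of the non-oblivious potentials of Filmus and Ward (2014) and Zhang et al. (2022). The underlying bandit algorithm is the implicitly normalized forecaster of Audibert and Bubeck (2010). Our upper bound combines these ingredients. Its key step is that the variance of the score estimates can be charged to the clicks received.

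**Click models and lower bounds.** If documents are relevant independently of one another, the problem becomes the cascading bandit of Kveton et al. (2015). Vial et al. (2022) show that its minimax regret is $\widetilde\Theta(\sqrt{Ln})$ at ratio one. Lattimore et al. (2018) treat more general click models in which sorting by attractiveness remains optimal. Lower bounds at ratio one do not transfer to smaller ratios. Tajdini et al. (2024) obtain lower bounds for a greedy benchmark, with general submodular rewards and aggregate feedback.

Our lower bounds start from the standard idea of planting a perfect cover among decoys (Nemhauser and Wolsey, 1978; Feige, 1998). Simchowitz et al. (2016) use limited independence to hide an exactly optimal set, and we borrow that device for i.i.d. users.

## 2 Pooled Ranked Bandits (PRB)

PRB has two components: a scalar score for each document, and an update that learns these scores from clicks.

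**Notation.** We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $(m)_j=m(m-1)\cdots(m-j+1)$. The relation $\asymp$ means equality up to universal constant factors. For a set function $f$, let $f(i\mid B)=f(B\cup\{i\})-f(B)$. The reward function $f_t(B):=\mathbf 1\{B\cap S_t\neq\varnothing\}$ is monotone and submodular, takes values in $[0,1]$, and vanishes at $\varnothing$. The upper bound uses no other property of it.

### 2.1 The random-prefix reduction

Fix such a function $f$ and a distribution $q$ on $[L]$. Draw $a_1,\dots,a_K$ independently from $q$, and let $B_k=\{a_1,\dots,a_k\}$, with $B_0=\varnothing$. Give position $k$ the weight
$$w_k:=(1-1/K)^{K-k},\qquad w_K:=1 .$$

**Definition 2.1 (Scores and credits).** The *score* and the *credit* of document $i$ are
$$g_i:=\sum_{k=1}^Kw_k\,\mathbb E f(i\mid B_{k-1}),\qquad X_i:=\sum_{k=1}^Kw_k\,f(a_k\mid B_{k-1})\,\mathbf 1\{a_k=i\}.$$

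In the click model the credits are observable. If the clicked document was first drawn at step $k$, it receives $w_k$, and every other document receives zero.

The following lemma, proved in Appendix A.2.1, links the scores to the value of the list.

**Lemma 2.1 (Reduction to linear regret).** Let $F:=\mathbb E f(B_K)$. Then $X_i\in[0,1]$, $\mathbb E X_i=q_ig_i$ and $\langle q,g\rangle\le F$. Moreover, if $u$ is the uniform distribution on a set $A$ of $K$ documents, then
$$\alpha_K f(A)\le F+\langle u-q,g\rangle. \tag{1}$$

### 2.2 The pooled update

By (1), it suffices to compete with the best document under the scores. A score can be as large as $K$, so an analysis based on its range would bring back the list length. We use instead that the credits are at most one. Algorithm 1 gives the procedure.

> **Algorithm 1: PRB($\gamma$)**
>
> **Input:** $\gamma\in(0,1/2]$. Set $\eta=\gamma/(2\sqrt L)$ and $\widehat G=0\in\mathbb R^L$.
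>
> For $t=1,2,\dots$:
> 1. Set $p_{t,i}=\eta^{-2}(\lambda_t-\widehat G_i)^{-2}$, where $\lambda_t>\max_i\widehat G_i$ is the unique value with $\sum_ip_{t,i}=1$.
> 2. Set $q_{t,i}=(1-\gamma)p_{t,i}+\gamma/L$, and draw $a_1,\dots,a_K$ independently from $q_t$.
> 3. Display the distinct draws in order of first appearance. Append arbitrary documents to reach length $K$.
> 4. Compute the credits $X_{t,i}$ and add $\widehat g_{t,i}:=X_{t,i}/q_{t,i}$ to $\widehat G_i$ for every $i$.

**Remark 2.1.** Appended documents come last. They do not affect the credits, and they can only increase the reward. Step 1 is a one-dimensional root-finding problem, so PRB runs in polynomial time.

## 3 Theoretical guarantees

The upper and lower bounds share one rate function. With $\varepsilon=\alpha_K-\alpha$ and $L/0:=\infty$, define
$$\Phi_\alpha(n):=\begin{cases}\min\{n,\ \sqrt{Ln},\ L/\varepsilon\},&\varepsilon\ge0,\\[1mm] \min\{n,\ \sqrt{Ln}+|\varepsilon|\,n\},&\varepsilon<0.\end{cases}$$

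### 3.1 Upper bound

**Theorem 3.1 (Upper bound).** For all $K\le L$, all $n$ and every adversary, PRB($\gamma$) satisfies
$$\mathbb E\sum_{t=1}^nY_t\ \ge\ (1-4\gamma)\,\alpha_K\,\mathrm{OPT}-\frac{4L}{\gamma}.$$
Consequently, $\mathbf R_\alpha(n)\le16\,\Phi_\alpha(n)$ for every $\alpha\in(0,1]$.

The proof is in Appendix A.2.2. It applies unchanged to any monotone submodular rewards $f_t:2^{[L]}\to[0,1]$ with $f_t(\varnothing)=0$, provided the learner observes $f_t$ on the prefixes of its list.

### 3.2 Lower bound

**Theorem 3.2 (Lower bound).** There is a universal constant $c>0$ with the following property. If $K\ge2$, $L\ge\max\{K^2,10^5K\}$ and $\alpha\in[1/2,1]$, then for every $n$,
$$\mathbf R_\alpha(n)\ \ge\ c\,\Phi_\alpha\big(\min\{n,L^2/K\}\big).$$

We have not optimized the constants. The proof is in Appendix A.2.4, and its construction is as follows.

A hidden set of $K$ documents partitions the users, so each hidden document is relevant with probability $1/K$. Every other document is relevant independently with probability $(1-\Delta)/K$. A list of these decoys falls short of $\alpha_K$ by at least $\Delta/e$ per round.

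A learner could attack this instance by concentrating on a small sample of documents. Once it has found a few hidden ones, their negative correlation with the rest helps to reveal the whole set. To prevent this, the adversary tracks a likelihood ratio for every document. When that ratio reaches two, the document's relevance probability drops to that of a decoy. Few hidden documents are affected during the first $cL/\Delta^2$ rounds, so the learner loses order $L/\Delta$.

The two theorems determine the minimax rate.

**Corollary 3.3 (Minimax regret).** Under the assumptions of Theorem 3.2, $\mathbf R_\alpha(n)\asymp\Phi_\alpha(n)$ whenever $n\le L^2/K$ or $\varepsilon\ge\sqrt{K/L}$. If in addition $L\ge K^3$, then for every $n$,
$$\mathbf R_{1-1/e}(n)\asymp\min\{n,\ \sqrt{Ln},\ KL\}.$$

Thus the list length has no effect on the rate until $n$ is of order $K^2L$. After that point, the margin between $\alpha_K$ and $1-1/e$ pays for all further exploration.

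### 3.3 The threshold for i.i.d. users

The change of behavior at $\alpha_K$ does not depend on adaptivity.

**Theorem 3.4 (Lower bounds for i.i.d. users).** Let $K\ge2$ and $\alpha\in[1/2,1]$.

(a) If $L\ge16K$, then $\mathbf R^{\rm iid}_\alpha(n)\ge\min\{n,L\}/64$.

(b) Let $d\in\{1,2\}$, $v_1=1$ and $v_2=1-1/K+1/K^2$. Put $\rho=\alpha v_d-\alpha_K$ and $\zeta=(K^2/L)^{d+1}$. If $\rho\ge4\zeta$, then
$$\mathbf R^{\rm iid}_\alpha(n)\ge\frac\rho2\min\Big\{n,\frac{\rho}{4\zeta}\Big\}.$$

With $d=1$, every ratio above $\alpha_K$ forces regret of order $L^2$ for fixed $K$. With $d=2$, any constant ratio above $1-1/e$ forces regret of order $L^3/K^6$ once $K$ and $L/K^2$ are large. The quadratic bound is attained just above the threshold.

**Corollary 3.5 (Phase transition).** Fix an even $K$ and a ratio $\alpha$. As $L\to\infty$, both $\sup_n\mathbf R_\alpha(n)$ and $\sup_n\mathbf R^{\rm iid}_\alpha(n)$ are
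$$\Theta(L)\quad\text{if }\ \tfrac12\le\alpha<\alpha_K,\qquad\qquad\Theta(L^2)\quad\text{if }\ \alpha_K<\alpha<\alpha_{K/2}.$$
Here the constants may depend on $K$ and $\alpha$.

## 4 Limitations and future work

We have determined the minimax regret of ranked bandits for adaptive users and large catalogs. Three questions remain.

First, Theorem 3.2 uses an adversary that reacts to past clicks. For i.i.d. or oblivious users, our results place the worst-case regret at ratio $1-1/e$ between order $L$ and order $KL$. They settle the dependence on $L$ there, but not the dependence on $K$.

Second, when $L$ is much smaller than $K^3$, the lower bound does not match the upper bound at long horizons. Sampling without replacement may help in this regime.

Third, we do not know the growth exponent in $L$ for most ratios above $\alpha_K$. In particular, we do not know whether any constant ratio above $1-1/e$ admits regret polynomial in both $L$ and $K$.

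## A Technical proofs

### A.1 Supporting results

#### A.1.1 Regret of the pooled update

The next lemma is the standard analysis of the implicitly normalized forecaster, written for gains.

**Lemma A.1.** On every sample path of PRB, and for every distribution $u$ on $[L]$,
$$\sum_{t=1}^n\langle u-p_t,\widehat g_t\rangle\le\frac{4L}\gamma+2\eta\sum_{t=1}^n\sum_{i=1}^Lp_{t,i}^{3/2}\,\widehat g_{t,i}^{\,2}.$$

*Proof.* Define
$$\Psi(G):=\min_{\lambda>\max_iG_i}\Big\{\lambda+\eta^{-2}\sum_i(\lambda-G_i)^{-1}\Big\}.$$
Then $\Psi(G)\ge\langle u,G\rangle$ and $\Psi(0)=2\sqrt L/\eta=4L/\gamma$. Let $\widehat G$ be the cumulative estimate at the start of round $t$. The first-order condition shows that $\lambda_t$ attains the minimum in $\Psi(\widehat G)$.

Set $x_i:=\widehat g_{t,i}/(\lambda_t-\widehat G_i)=\eta\sqrt{p_{t,i}}\,\widehat g_{t,i}$. By the AM–GM inequality and $\gamma\le1/2$, we have $q_{t,i}\ge\sqrt{2\gamma p_{t,i}/L}$. Since $X_{t,i}\le1$,
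$$0\le x_i\le\eta\sqrt{L/(2\gamma)}=\sqrt{\gamma/8}\le\tfrac12 .$$
Hence $\lambda_t$ is feasible for $\Psi(\widehat G+\widehat g_t)$, and
$$\Psi(\widehat G+\widehat g_t)-\Psi(\widehat G)\le\sum_i\frac{p_{t,i}\widehat g_{t,i}}{1-x_i}\le\sum_ip_{t,i}\widehat g_{t,i}(1+2x_i).$$
Summing over $t$ proves the claim. ∎

#### A.1.2 The hidden-cover instance

For the rest of Appendix A.1, let $K\ge2$, $L\ge K^2$, $\Delta\in(0,1/2]$ and $N\le n$. We condition on the learner's random seed, so that the learner is deterministic. All bounds are uniform in the seed. The *transcript* consists of the lists and clicks of the first $N$ rounds. Put
$$r_1:=1/K,\qquad r_0:=(1-\Delta)/K .$$

A document is *examined* in a round if it is displayed and no document above it is clicked. Every document $i$ carries a number $\Lambda_i$, initially one. While $\Lambda_i<2$, each examination multiplies $\Lambda_i$ by $r_1/r_0$ if $i$ is clicked, and by $(1-r_1)/(1-r_0)$ otherwise. Once $\Lambda_i\ge2$, we call $i$ *exposed* and stop updating $\Lambda_i$. Thus $\Lambda_i$ is a function of the transcript alone. It never exceeds four, because $r_1/r_0\le2$.

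Given a hidden set $H$ with $|H|\le K$, define the current rate of document $i$ by
$$\pi_i:=\begin{cases}r_1,&\text{if $i\in H$ and $i$ is not exposed at the start of the round},\\ r_0,&\text{otherwise}.\end{cases}$$
We use two laws. Under both, document $i$ is relevant with conditional probability $\pi_i$.

- Under $Q_H$, all documents are relevant independently.
- Under $P_H$, at most one document of $H$ is relevant, which is possible because $\sum_{i\in H}\pi_i\le1$. Documents outside $H$ are independent of one another and of those in $H$.

The adversary will use $P_H$, while $Q_H$ serves only in the analysis. By construction, for $T\subseteq H$ and at the end of any round, the likelihood ratio of the transcript is
$$\frac{dQ_H}{dQ_{H\setminus T}}=\prod_{i\in T}\Lambda_i\le4^{|T|}. \tag{2}$$

Draw $h_1,\dots,h_K$ uniformly without replacement and let $H=\{h_1,\dots,h_K\}$. Write $P$ and $Q$ for the resulting joint laws of $(h_1,\dots,h_K)$ and the transcript. Let $m_t:=|A_t\cap H|$, and let $b_t$ be the fraction of $H$ that is exposed at the start of round $t$.

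**Lemma A.2 (Hidden documents are rarely displayed or exposed).** For $t\le N$ and $j\ge1$,
$$\mathbb E_Q[(m_t)_j]\le(8K^2/L)^j,\qquad\mathbb E_Q[b_t]\le128N\Delta^2/L .$$

*Proof.* The first bound is trivial for $j>K$. Otherwise let $T=\{h_1,\dots,h_j\}$, and let $Q'$ be the joint law in which the transcript is generated by $Q_{H\setminus T}$. Under $Q'$, given $h_{j+1},\dots,h_K$, the transcript is independent of $h_1,\dots,h_j$. Each of these is in turn uniform on at least $L-K+1\ge L/2$ documents. Therefore
$$Q'(T\subseteq A_t)\le(2K/L)^j .$$
By (2), $Q(T\subseteq A_t)\le(8K/L)^j$. By symmetry, $\mathbb E_Q[(m_t)_j]=(K)_j\,Q(T\subseteq A_t)$, which gives the first bound.

For the second bound, take $j=1$. Under $Q'$, the process $\Lambda_{h_1}$ is a martingale started at one. It changes only in rounds where $h_1$ is displayed and $\Lambda_{h_1}<2$. In such a round, the conditional variance of its increment is at most
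$$4\,\frac{(r_1-r_0)^2}{r_0(1-r_0)}\le\frac{16\Delta^2}K .$$
The expected number of rounds in which $h_1$ is displayed is at most $2KN/L$. Hence $\mathbb E_{Q'}(\Lambda_{h_1}-1)^2\le32N\Delta^2/L$ at the start of round $t$. By (2) and Chebyshev's inequality,
$$\mathbb E_Q[b_t]=Q(\Lambda_{h_1}\ge2)\le4\,Q'(\Lambda_{h_1}\ge2)\le128N\Delta^2/L .\qquad∎$$

**Lemma A.3 (Regret in one round).** Define
$$Z_t:=\Delta b_t+\frac{\Delta m_t}K+\frac{(m_t)_2}{K^2}\in[0,2].$$
Under $P$, conditionally on $H$ and the earlier rounds,
$$\mathbb E\big[\alpha\mathbf 1\{S_t\cap H\ne\varnothing\}-Y_t\big]\ge\Delta/e-\varepsilon-Z_t .$$

*Proof.* The set $H$ contains a relevant document with probability $\sum_{i\in H}\pi_i=1-\Delta b_t$.

Write $m=m_t$. The probability of no click is at least $(1-m/K)(1-r_0)^{K-m}$. Since $(1-r_0)^m\le1-mr_0+\binom m2r_0^2$,
$$1-\frac mK\ge(1-r_0)^m-\frac{\Delta m}K-\frac{(m)_2}{K^2}.$$
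By convexity of $x\mapsto x^K$,
$$(1-r_0)^K\ge(1-1/K)^K+\Delta(1-1/K)^{K-1}\ge1-\alpha_K+\Delta/e .$$
The click probability is therefore at most $\alpha_K-\Delta/e+\Delta m/K+(m)_2/K^2$. Subtract this from $\alpha(1-\Delta b_t)\ge\alpha-\Delta b_t$. ∎

#### A.1.3 Change of measure

**Lemma A.4 (The partition is hard to detect).** Let $\xi:=768NK/L^2$. For every event $\mathcal E$ determined by $H$ and the transcript,
$$P(\mathcal E)\le Q(\mathcal E)+8\xi+\sqrt{4\xi/3}.$$

*Proof.* For $m\ge2$ we have $m^3\le(m)_3+4(m)_2$. Since $8K^2/L\le8$, Lemma A.2 gives
$$\frac1{K^3}\sum_{t=1}^N\mathbb E_Q\big[m_t^3\mathbf 1\{m_t\ge2\}\big]\le\frac{12N}{K^3}\Big(\frac{8K^2}L\Big)^2=\xi. \tag{3}$$
Let $\mathcal M$ be the event that $m_t>K/2$ for some $t\le N$. Such a round has $m_t\ge2$ and $m_t^3/K^3>1/8$, so (3) implies $Q(\mathcal M)\le8\xi$.

Define a hybrid law $\widetilde P$ that generates the click as $P_H$ does when $m_t\le K/2$, and as $Q_H$ does otherwise. The laws $P$ and $\widetilde P$ agree outside $\mathcal M$. We bound $\mathrm{KL}(Q\,\|\,\widetilde P)$ by the chain rule over examinations.

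The two conditional laws of an examination can differ only if $m_t\le K/2$ and the examined document is hidden and preceded by $j\ge1$ other hidden documents. In particular, $K\ge4$ in this case. Let $\pi$ be the rate of the examined document, and let $s\le j/K\le1/2$ be the total rate of its hidden predecessors. Its conditional click probability is $\pi$ under $Q$ and $\pi'=\pi/(1-s)\le1/2$ under $\widetilde P$. The divergence between these Bernoulli laws is at most
$$\frac{(\pi'-\pi)^2}{\pi'(1-\pi')}\le\frac{(2\pi s)^2}{\pi/2}\le\frac{8j^2}{K^3}.$$
Summing over $j<m_t$ and using (3) gives $\mathrm{KL}(Q\,\|\,\widetilde P)\le8\xi/3$. By Pinsker's inequality,
$$P(\mathcal E)\le P(\mathcal E\cup\mathcal M)=\widetilde P(\mathcal E\cup\mathcal M)\le Q(\mathcal E)+8\xi+\sqrt{4\xi/3}.\qquad∎$$

### A.2 Proofs of main results

#### A.2.1 Proof of Lemma 2.1

The marginal gains $f(a_k\mid B_{k-1})$ are nonnegative and sum to $f(B_K)\le1$. Since $w_k\le1$, we get $X_i\ge0$ and $\sum_iX_i\le f(B_K)$. The draw $a_k$ is independent of $B_{k-1}$, so $\mathbb EX_i=q_ig_i$. Summing over $i$ gives $\langle q,g\rangle\le F$.

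Let $F_k=\mathbb Ef(B_k)$. Then $\langle q,g\rangle=\sum_kw_k(F_k-F_{k-1})$. Monotonicity and submodularity give $\sum_{i\in A}f(i\mid B)\ge f(A)-f(B)$ for every $B$. Hence
$$\langle u,g\rangle\ge\frac1K\sum_kw_k\big(f(A)-F_{k-1}\big).$$
Subtracting,
$$\langle q-u,g\rangle\le\sum_{k=1}^Kw_k\big(F_k-(1-1/K)F_{k-1}\big)-\frac{f(A)}K\sum_{k=1}^Kw_k .$$
The first sum telescopes to $F_K=F$, and $\sum_kw_k=K\alpha_K$. This proves (1). ∎

#### A.2.2 Proof of Theorem 3.1

Let $\mathbb E_t$ denote expectation given the earlier rounds and $S_t$. Under this conditioning, the draws of round $t$ are independent with law $q_t$. Let $g_t$ be the score vector for $(f_t,q_t)$, and let $\bar g_t=\frac1L\sum_ig_{t,i}$. Lemma 2.1 gives
$$\mathbb E_t\,\widehat g_{t,i}=g_{t,i},\qquad\mathbb E_t\,\widehat g_{t,i}^{\,2}\le g_{t,i}/q_{t,i}.$$
Using $p_{t,i}\le2q_{t,i}$ and $2\sqrt{p}\le\sqrt L\,p+1/\sqrt L$, we obtain
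$$2\eta\sum_ip_{t,i}^{3/2}\,\mathbb E_t\,\widehat g_{t,i}^{\,2}\le4\eta\sum_i\sqrt{p_{t,i}}\,g_{t,i}\le\gamma\big(\langle p_t,g_t\rangle+\bar g_t\big).$$
By the definition of $q_t$,
$$(1+\gamma)\langle p_t,g_t\rangle+\gamma\bar g_t=\langle q_t,g_t\rangle+2\gamma\langle p_t,g_t\rangle\le(1+4\gamma)\langle q_t,g_t\rangle .$$
Take expectations in Lemma A.1 and use $\langle q_t,g_t\rangle\le\mathbb E_tY_t$. For every fixed $u$, this yields
$$\mathbb E\sum_t\langle u-q_t,g_t\rangle\le4\gamma\,\mathbb E\sum_tY_t+\frac{4L}\gamma .$$
Let $u$ be uniform on a set attaining OPT. Summing (1) over rounds gives
$$\alpha_K\mathrm{OPT}\le(1+4\gamma)\,\mathbb E\sum_tY_t+\frac{4L}\gamma .$$
The first claim follows because $1-4\gamma\le1/(1+4\gamma)\le1$.

Consequently, $R_\alpha\le(4\gamma-\varepsilon)\mathrm{OPT}+4L/\gamma$. We choose $\gamma$ as follows.

- If $\varepsilon>0$, taking $\gamma=\varepsilon/4$ gives $R_\alpha\le16L/\varepsilon$.
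- If $n\ge4L$, taking $\gamma=\sqrt{L/n}$ gives $R_\alpha\le8\sqrt{Ln}+\varepsilon^-n$.
- Every learner has $R_\alpha\le n$, which is at most $2\sqrt{Ln}$ when $n<4L$.

Together these give $\mathbf R_\alpha(n)\le16\Phi_\alpha(n)$. ∎

#### A.2.3 Proof of Theorem 3.4

We prove this theorem next because part (a) is used for Theorem 3.2. In both parts, $H=\{h_1,\dots,h_K\}$ is drawn uniformly. Each user is independently *active* with probability $\theta$, and otherwise has $S_t=\varnothing$. We lower-bound the regret against $H$, averaged over $H$. Some fixed $H$, and hence some i.i.d. instance, then attains the bound.

*Part (a).* Let $\theta=\min\{1,L/(16n)\}$. An active user finds exactly one document relevant, chosen uniformly from $H$. Thus $\mathrm{OPT}=\theta n$.

Couple this process with one in which users who would want $h_1$ want nothing. In the modified process, the lists are independent of $h_1$ given $h_2,\dots,h_K$. Each list therefore contains $h_1$ with probability at most $2K/L$. The two processes agree until $h_1$ is displayed to a user who wants it. This happens with probability at most $n(2K/L)(\theta/K)\le1/8$.

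In the original process, it follows that $\mathbb P(h_1\in A_t)\le2K/L+1/8\le1/4$. By symmetry, $\mathbb EY_t\le\theta/4$. The regret is at least $(\alpha-1/4)\theta n\ge\min\{n,L\}/64$.

*Part (b).* Let $N=\min\{n,\rho/(4\zeta)\}\ge1$ and $\theta=N/n$. An active user finds each document outside $H$ relevant independently with probability $1/K$. The relevant subset of $H$ is drawn independently of these, as follows.

- For $d=1$, it is a uniformly random singleton.
- For $d=2$, it is a uniformly random singleton with probability $1-1/K$, all of $H$ with probability $1/K^2$, and empty otherwise.

In each case, any $d$ documents of $H$ are relevant independently with probability $1/K$. The relevant subset is nonempty with probability $v_d$, so $\mathrm{OPT}\ge Nv_d$.

Compare this with the null process in which active users find every document relevant independently with probability $1/K$. Under the null, $A_t$ is independent of $H$, so $|A_t\cap H|>d$ with probability at most
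$$\binom K{d+1}(K/L)^{d+1}\le\zeta .$$
If $|A_t\cap H|\le d$, the click has the same law in both processes. They can therefore be coupled to agree until an active user sees more than $d$ hidden documents. This has probability at most $\theta n\zeta=N\zeta$.

In the original process, it follows that $\mathbb P(|A_t\cap H|>d)\le(1+N)\zeta\le\rho/2$. When $|A_t\cap H|\le d$, an active user clicks with probability exactly $\alpha_K$. The expected number of clicks is thus at most $N(\alpha_K+\rho/2)$, and the regret is at least $N\rho/2$. ∎

#### A.2.4 Proof of Theorem 3.2

Let $c_0=10^{-5}$, so that $K/L\le c_0$. Set
$$N:=\Big\lfloor\min\Big\{n,\ \frac{c_0L^2}K,\ \frac{c_0L}{25(\varepsilon^+)^2}\Big\}\Big\rfloor,$$
where the last entry is infinite if $\varepsilon\le0$.

Suppose first that $N<L$. Since $c_0L^2/K\ge L$, either $n<L$ or $\varepsilon>\sqrt{c_0}/5$. In both cases $\Phi_\alpha(n)=O(\min\{n,L\})$. As $\Phi_\alpha$ is nondecreasing, Theorem 3.4(a) proves the claim.

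Now suppose that $N\ge L$, and put
$$\Delta:=\sqrt{c_0L/N},\qquad\rho:=\Delta/6+\varepsilon^- .$$
The choice of $N$ ensures
$$\Delta\le\tfrac12,\qquad\Delta\ge5\varepsilon^+,\qquad\Delta\ge\sqrt{K/L}\ge K/L,\qquad\rho N\ge\sqrt{c_0}\,L/6\ge8 .$$
Since $1/e-1/5\ge1/6$, we also have $\Delta/e-\varepsilon\ge\rho$.

Consider the instance of Appendix A.1.2 with these parameters, and define
$$\mathcal E:=\Big\{\sum_{t=1}^NZ_t>\rho N/4\Big\}.$$
By Lemma A.2,
$$\mathbb E_QZ_t\le128c_0\Delta+\frac{8K\Delta}L+\frac{64K^2}{L^2}\le200c_0\Delta\le1200c_0\rho .$$
Markov's inequality gives $Q(\mathcal E)\le4800c_0$. Lemma A.4 applies with $\xi\le768c_0$, so
$$P(\mathcal E)\le4800c_0+6144c_0+\sqrt{1024c_0}<\tfrac14 .$$

Let $\tau$ be the first round in which $\sum_{s\le t}Z_s$ exceeds $\rho N/4$, with $\tau=N$ if there is no such round. The adversary follows $P_H$ through round $\tau$ and chooses $S_t=\varnothing$ afterwards. This is a valid adversary, because the event $\{t\le\tau\}$ depends only on $H$ and on rounds before $t$. Later rounds contribute no regret.

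We have $\tau=N$ outside $\mathcal E$, and $\sum_{t\le\tau}Z_t\le\rho N/4+2$ on every path. By Lemma A.3, the expected regret against $H$ is at least
$$\mathbb E_P\sum_{t=1}^\tau(\rho-Z_t)\ge\frac34\rho N-\Big(\frac{\rho N}4+2\Big)\ge\frac{\rho N}4=\frac{\sqrt{c_0LN}}{24}+\frac{\varepsilon^-N}4 .$$

This bound holds for every seed of the learner, and hence on average over the seed. Some fixed $H$ therefore attains it. Finally, $N\asymp\min\{n,\ L^2/K,\ L/(\varepsilon^+)^2\}$, so the right-hand side is at least a universal multiple of $\Phi_\alpha(\min\{n,L^2/K\})$. ∎

#### A.2.5 Proof of Corollary 3.3

For $n\le L^2/K$, Theorems 3.1 and 3.2 match. If $\varepsilon\ge\sqrt{K/L}$, then $\Phi_\alpha(n)=L/\varepsilon$ for all $n\ge L^2/K$, so they match for every $n$.

For $\alpha=1-1/e$, the inequalities
$$e^{-1}(1-1/K)\le(1-1/K)^K\le e^{-1-1/(2K)}$$
give $1/(9K)\le\varepsilon\le1/(eK)$. Hence $\Phi_\alpha(n)\asymp\min\{n,\sqrt{Ln},KL\}$. This expression is constant for $n\ge K^2L$, and $L\ge K^3$ implies $L^2/K\ge K^2L$. The two theorems again match for every $n$. ∎

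#### A.2.6 Proof of Corollary 3.5

The lower bounds are Theorem 3.4(a) and Theorem 3.4(b) with $d=1$. The linear upper bound is Theorem 3.1.

For the quadratic upper bound, run PRB with list length $K/2$ on the catalog of $\binom L2$ pairs of documents. Call a pair relevant if it contains a relevant document. Display the documents of the drawn pairs in order of first appearance, and pad the list to length $K$. The click identifies the first relevant pair drawn, so the credits are observable.

Every set of $K$ documents is a union of $K/2$ pairs. Theorem 3.1 with $\gamma=(\alpha_{K/2}-\alpha)/4$ therefore gives, for every $n$,
$$R_\alpha\le\frac{8L^2}{\alpha_{K/2}-\alpha}.\qquad∎$$
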